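\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1.25in, left=1.2in, right=1.2in, bottom=1.5in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\osc}{osc}

\title{On the Law of Large Numbers for the Range of Fourier Sums\\ with Arbitrary Increasing Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the first $n$ partial sums of $\sum X_ke^{i\nu_kt}$ visit only $o(n)$ unit squares of the complex plane, in expectation and on average over $t$. The integers $\nu_1<\nu_2<\cdots$ are arbitrary and the random variables $X_k$ need only have bounded second moments: neither stationarity nor weak dependence is assumed. The result comes from a deterministic inequality, uniform over all trigonometric polynomials with successive spectra, for which we obtain no explicit rate. If the gaps $\nu_{k+1}-\nu_k$ strictly increase and the averages of $|X_k|^2$ are almost surely bounded, the law holds almost surely for almost every $t$. For $\nu_k=k$ this strong form can fail at every $t$. Even the weak form is false for the Walsh system, and hence for pairwise independent variables.
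\end{abstract}

\section{Introduction and Results}

The range of a planar random walk obeys a law of large numbers whose limit is zero. Write $B(w,r)$ for the open disc with center $w$ and radius $r$, and define the range of a walk with complex steps $w_1,\dots,w_n$ by
$$R(w_1,\dots,w_n)=\area\bigcup_{k=1}^nB(w_1+\dots+w_k,1).$$
This is at most $\pi n$, and up to absolute constant factors it is the number of unit lattice squares that the walk visits. For the simple random walk it has order $n/\log n$ (Dvoretzky and Erd\H os, 1951). The ordinary law of large numbers extends to pairwise independent variables (Etemadi, 1981), but the law for the range does not.

\begin{proposition}\label{prop1}
(a) If $(X_k)_{k\ge1}$ are i.i.d., complex, centered and square integrable, then $R(X_1,\dots,X_n)/n\to0$ a.s.

(b) Let $(w_k)_{k\geq 1}$ be the Walsh--Paley functions, which are pairwise independent symmetric signs. There are constants $c_k$ of modulus one such that $R(c_1w_1,\dots,c_nw_n)\ge\pi n/16$ everywhere, for all $n$.
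\end{proposition}

Part (a) is classical: it combines the recurrence theorem of Chung and Fuchs with the theorem of Kesten, Spitzer and Whitman (see Spitzer, 1964). Part (b) rephrases the self-avoidance of paperfolding curves (Davis and Knuth, 1970; Mend\`es France and Tenenbaum, 1981). We check it in the Appendix.

Zhang (2016) showed that multiplication by $e^{ikt}$ can take the place of independence. For identically distributed variables with a finite moment of order $p\in[1,2)$ and arbitrary dependence, the sums $\sum_{k\le n}X_ke^{ikt}$ are a.s.\ $o(n^{1/p})$ for almost all $t$, just as for centered pairwise independent variables. Vishakha (2024) treated random fields. Zhang's main tool is Carleson's theorem. At $p=2$ its maximal form confines the walk to a disc of mean area $O(n)$, which gives nothing beyond the trivial bound on the range. Carleson's theorem also holds for the Walsh system, so by Proposition \ref{prop1}(b) neither it nor pairwise independence can give more. We show that trigonometric sums nevertheless behave here like sums of fully independent variables, whatever their increasing frequencies are.

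The closest earlier results concern recurrence of walks with stationary steps. Conze (1999) and Schmidt (1998) proved that in the plane the central limit theorem implies recurrence. An example of Dekking (1982) shows that tightness of the normalized sums does not. Hab\"ock (2008) proved that $\sum X_ke^{ikt}$ is recurrent for almost all $t$ when $(X_k)$ is stationary, square integrable and $\alpha$-mixing, and Peligrad and Wu (2010) proved the central limit theorem at almost all $t$ for regular stationary ergodic sequences in $L^2$. In our setting there is no stationarity and, in general, no central limit theorem.

Let $\lambda$ be the normalized Lebesgue measure on $[-\pi,\pi)$. Let $(X_k)_{k\ge1}$ be complex random variables on $(\Omega,\mathcal F,P)$, and let $\nu_1<\nu_2<\cdots$ be integers, which may also be random. Put
$$S_n(t)=\sum_{k=1}^nX_ke^{i\nu_kt},\qquad R_n(t)=R(X_1e^{i\nu_1t},\dots,X_ne^{i\nu_nt}).$$
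We say that $f_1,\dots,f_n$ have \emph{successive spectra} if there are integers $m_0<\dots<m_n$ and complex numbers $a_m$ with
$$f_k(t)=\sum_{m_{k-1}<m\le m_k}a_me^{imt}.$$

Our main result is the following.

\begin{theorem}\label{theorem1}
There is a universal sequence $\varepsilon_n\to0$ such that, for all $f_1,\dots,f_n$ with successive spectra,
\begin{equation}\label{main}
\int R(f_1(t),\dots,f_n(t))\,\lambda(dt)\le\varepsilon_n\Big(n+\sum_{k=1}^n\|f_k\|_{L^2(\lambda)}^2\Big).
\end{equation}
Consequently, if $\sup_kE|X_k|^2<\infty$, for instance if the $X_k$ are identically distributed with finite second moment, then
\begin{equation}\label{weak}
\lim_{n\to\infty}\frac1n\int ER_n(t)\,\lambda(dt)=0.
\end{equation}
\end{theorem}

Since \eqref{main} is uniform in the frequencies, it also gives a strong law.

\begin{theorem}\label{theorem2}
Suppose that the gaps $\nu_{k+1}-\nu_k$ are strictly increasing and that $\sup_nn^{-1}\sum_{k\le n}|X_k|^2<\infty$ a.s. Then for almost all $t$,
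$$\lim_{n\to\infty}\frac{R_n(t)}n=0,\qquad P\text{-a.s.}$$
\end{theorem}

This applies, for example, to the Weyl sums $\sum a_ke^{ik^dt}$ with $d\ge2$ and arbitrary bounded weights. For a stationary sequence observed at irregular times we obtain recurrence, with no mixing condition and no moment condition on the gaps.

\begin{cor}\label{cor1}
Let $\nu_0=0<\nu_1$. If $(X_k,\nu_k-\nu_{k-1})_{k\ge1}$ is strictly stationary and $E|X_1|^2<\infty$, then for almost all $t$, $\liminf_n|S_n(t)|=0$ $P$-a.s.
\end{cor}

\begin{remark}\label{remark1}
(a) Necessarily $\varepsilon_n\ge c/\log n$ for $n\geq2$, with $c>0$ absolute. Our proof uses compactness and gives no explicit upper bound. We do not know whether $1/\log n$ is the true order.

(b) No moment of order $p<2$ suffices for \eqref{weak}, even for i.i.d.\ variables.

(c) Theorem \ref{theorem2} is false for $\nu_k=k$. There are $X_k$, each uniform on the unit circle, such that for every $t$, $\limsup_nR_n(t)/n>0$ a.s.

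(d) For real $\nu_1<\dots<\nu_n$ and $f_k(t)=a_ke^{i\nu_kt}$, inequality \eqref{main} holds with the mean $\lim_TT^{-1}\int_0^T$ in place of $\int d\lambda$. In particular it holds for Dirichlet polynomials.
\end{remark}

The idea of the proof is as follows. If \eqref{main} fails, averaging over positions and scales produces a self-similar random curve that fills the plane without overlap. Changing $t$ bends this curve and preserves its law. By analyticity in $t$, the bending cannot open a crack near a typical point, so no other part of the curve ever passes through that point. Winding numbers then show that the bending is trivial. This forces the frequencies to be extremely lacunary, and in that case the curve lies close to a Brownian path, which has area zero.

\section{Proofs}

The letter $C$ stands for absolute constants. We write $H^r$ for the open $r$-neighborhood of a planar set $H$, and $|\cdot|$ for Lebesgue measure on the line. For a continuous complex function $z$, let $z[a,b]$ be the image of $[a,b]$ and let $\osc(z,[a,b])=\max_{a\le s\le b}|z(s)-z(a)|$. The function $R$ is continuous, subadditive under concatenation, and unchanged when all steps are rotated by the same angle.

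We use the inequality of Carleson (1966) and Hunt (1968): for finite sums,
\begin{equation}\label{CH}
\int\max_m\Big|\sum_{k\le m}c_ke^{ikt}\Big|^2\lambda(dt)\le C\sum_k|c_k|^2.
\end{equation}
If $g$ has bounded variation and $z$ is continuous, the Riemann--Stieltjes integral exists, and integration by parts gives
\begin{equation}\label{parts}
\Big|\int_a^sg\,dz\Big|\le\big(\sup|g|+\operatorname{Var}g\big)\max|z-z(a)|.
\end{equation}

A continuous function $z$ on an interval is \emph{$V$-filling} if $\area z(I)=V|I|$ for every compact subinterval $I$. Images of non-overlapping subintervals then meet in area zero. By Riemann sums, the integral of a continuous $\varphi$ over $z(I)$ equals $V\int_I\varphi(z(s))ds$. Hence, for every Borel set $H$,
\begin{equation}\label{occ}
\area(H\cap z(I))=V\,|\{s\in I:z(s)\in H\}|.
\end{equation}

Let $\mathcal C$ be the space of continuous $z:\mathbb R\to\mathbb C$ with $z(0)=0$, under locally uniform convergence. Put
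$$\theta_hz(s)=z(h+s)-z(h),\qquad Dz(s)=z(4s)/2.$$

We need three preparatory lemmas. The first starts from the scaling argument that L\'evy (1940) used for Brownian motion.

\begin{lemma}\label{lemma1}
Let $Z$ be a random element of $\mathcal C$ whose law is invariant under $D$ and all $\theta_h$, with $E\osc(Z,[0,1])^2<\infty$. Let $V=\area Z[0,1]$. Then $Z$ is a.s.\ $V$-filling, and a.s.\ on $\{V>0\}$ the origin is an interior point of $Z[-1,1]$.
\end{lemma}

\begin{proof}
Regard $V$ as a function on $\mathcal C$. We have $4V(DZ)\le\sum_{j=0}^3V(\theta_jZ)$, and the five variables have the same integrable law. So equality holds a.s., and strict concavity of the square root shows that all five are a.s.\ equal. Thus $V$ is a.s.\ invariant under the countable group generated by $D$ and $\theta_1$. This gives $\area Z(I)=V|I|$ for all intervals $I=[j4^k,j4^k+4^l]$ with $j,k,l\in\mathbb Z$. By covering, $\area Z(I)\le V|I|$ for every compact interval $I$. To get the reverse inequality, place $I$ inside one of the special intervals and apply the upper bound to the two remaining pieces. So $Z$ is $V$-filling.

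Let $\Gamma=Z(\mathbb R)$ and $N=4^k$. By Fubini's theorem and \eqref{occ},
$$V\int_0^N\area\big(B(Z(s),1)\setminus\Gamma\big)ds\le\pi\area\big(Z[0,N]^1\setminus Z[0,N]\big).$$
Take expectations, divide by $N$ and use both invariances:
$$E\big[V\area(B(0,1)\setminus\Gamma)\big]\le\pi E\area\big(Z[0,1]^{2^{-k}}\setminus Z[0,1]\big).$$
The right side tends to $0$ by dominated convergence. So $\Gamma$ has full measure in $B(0,1)$, a.s.\ on $\{V>0\}$.

Next, shifting the $j$th term by $j$ and using \eqref{occ},
\begin{align*}
\sum_{j\in\mathbb Z}E\big[V\,|\{s\in[0,1]:Z(s)\in Z[j,j+1]^1\}|\big]
&=E\big[V\,|\{s\in\mathbb R:Z(s)\in Z[0,1]^1\}|\big]\\
&\le E\area Z[0,1]^1<\infty.
\end{align*}
So on $\{V>0\}$, for almost all $s\in[0,1]$, the set $\{s':|Z(s')-Z(s)|<1\}$ is bounded. Applying \eqref{occ} with $H=Z(I')$, for disjoint rational intervals $I$ and $I'$, we also see that for almost all $s$ there is no $s'\ne s$ with $Z(s')=Z(s)$. By Fubini's theorem and shift invariance, both properties hold at $s=0$, a.s.\ on $\{V>0\}$. Therefore $\inf_{|s|\ge1}|Z(s)|>0$. The closed set $Z[-1,1]$ then has full measure in a small disc around $0$, and so contains it.
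\end{proof}

The second lemma says that a disc which is filled for half of the parameter values stays filled near its center for all of them. The Gaussian kernels are used as in proofs of Holmgren's uniqueness theorem.

\begin{lemma}\label{lemma2}
Let $V>0$ and $0<r\le K$. Let $z:[-1,1]\to\mathbb C$ be continuous, with $z(0)=0$ and $|z|\le K$. Let $v$ be nondecreasing, with $v(0)=0$ and $\kappa:=v(1)-v(-1)\le r/(400K)$. Put $z_\tau(s)=\int_0^se^{i\tau v}dz$. Suppose that for all $\tau$ in a measurable set $H\subset[-1,1]$ with $|H|\ge1$, the curve $z_\tau$ is $V$-filling and $z_\tau[-1,1]\supset B(0,2r)$. Then $z_\tau[-1,1]\supset B(0,r)$ for every $\tau\in[-1,1]$.
\end{lemma}

\begin{proof}
Fix $w\in B(0,r)$. For an integer $m\ge1$ let $\beta=3m/r^2$ and
$$G_m(\tau)=\frac{V\beta}\pi\int_{-1}^1\exp\Big(-\beta\,(z_\tau(s)-w)\,\overline{(z_{\bar\tau}(s)-w)}\Big)ds-1.$$
This function is entire and is real on the real axis. For $\tau\in H$, \eqref{occ} shows that $-G_m(\tau)$ is the integral of the density $(\beta/\pi)e^{-\beta|\zeta-w|^2}$ over the complement of $z_\tau[-1,1]$. Hence $|G_m|\le e^{-\beta r^2}=e^{-3m}$ on $H$.

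For complex $|\tau|\le16$, \eqref{parts} gives $|z_\tau-z|\le2K|\tau|\kappa e^{|\tau|\kappa}\le r/4$. Since $\operatorname{Re}(x\bar y)\ge-|x-y|^2/4$ for complex $x,y$, we get
$$|G_m(\tau)|\le M_m:=(1+V\beta)e^{3m/16}\qquad(|\tau|\le16).$$
By Cauchy's estimates, the Taylor polynomial $p$ of degree $m$ satisfies $|G_m-p|\le M_m16^{-m}$ on $[-1,1]$. The Remez inequality (see Borwein and Erd\'elyi, 1995) gives $\max_{[-1,1]}|p|\le(8/|H|)^m\sup_H|p|$ for real polynomials of degree at most $m$. Thus
$$\max_{[-1,1]}|G_m|\le8^m\big(e^{-3m}+M_m16^{-m}\big)+M_m16^{-m}\longrightarrow0.$$
If $w$ were outside the compact set $z_\tau[-1,1]$ for some $\tau\in[-1,1]$, then $G_m(\tau)$ would tend to $-1$.
\end{proof}

The third lemma is Backlund's classical way of bounding a change of argument.

\begin{lemma}\label{lemma3}
Let $z$ be continuous and $v$ nondecreasing on $[a,b]$, and suppose that $F(\tau)=\int_a^be^{i\tau v}dz$ has no real zero. Let $W_T$ be the increment of a continuous argument of $F$ over $[0,T]$. Then
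$$\limsup_{T\to\infty}|W_T/T-v(a)|\le9\,(v(b)-v(a)).$$
\end{lemma}

\begin{proof}
Let $\kappa=v(b)-v(a)$, $F_1(\tau)=e^{-i\tau v(a)}F(\tau)/F(0)$ and $g(\tau)=\frac12\big(F_1(\tau)+\overline{F_1(\bar\tau)}\big)$. Then $g$ is entire, $g(0)=1$, and $|g(\tau)|=O((1+|\tau|)e^{\kappa|\tau|})$ by \eqref{parts}. By Jensen's formula on the circle of radius $eT$, the function $g$ has at most $e\kappa T+O(\log T)$ zeros in $[0,T]$. On the real axis $g=\operatorname{Re}F_1$, so the argument of $F_1$ changes by at most $\pi$ on each interval between these zeros. Finally, $\pi e<9$.
\end{proof}

\subsection{Proof of Theorem \ref{theorem1}}

We first pass to continuous time. A \emph{model} is a pair $(u,\xi)$, where $u:\mathbb R\to\mathbb Z$ is nondecreasing with finitely many values, and $\xi:\mathbb R\to\mathbb C$ is constant on each level set $\Delta$ of $u$, with $|\xi|^2|\Delta|\le1$ there. In particular $\xi=0$ on the unbounded level sets. Its path is
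$$z^t(s)=\int_0^se^{itu(x)}\xi(x)\,dx.$$
For a compact interval $I$ we have $\sum_\Delta|\int_{I\cap\Delta}\xi|^2\le|I|$. Since $z^t$ is affine on each $\Delta$, \eqref{CH} gives
\begin{equation}\label{osc}
\int\osc(z^t,I)^2\lambda(dt)\le C|I|.
\end{equation}

For an interval $I=[a,b]$ with rational endpoints $a<b$, set
$$u_I(x)=\frac{u(x)-u(a)}{u(b)-u(a)},\qquad x\in I\cap\mathbb Q,$$
and $u_I=0$ if $u(a)=u(b)$. The family $U=(u_I)_I$ lies in the space $\mathcal U$ of all families of nondecreasing functions $I\cap\mathbb Q\to[0,1]$. This space is compact and metrizable in the product topology. We extend such functions to $I$ by $u_I(s)=\inf\{u_I(x):x\in I\cap\mathbb Q,\ x\ge s\}$. Convergence in $\mathcal U$ implies convergence of each $u_I$ in $L^1(I)$.

A \emph{Fourier limit} is a limit in law $(Z,U)$, in $\mathcal C\times\mathcal U$, of pairs $(e^{i\phi}z^t,U)$. Here the models may be random, and $t$ and $\phi$ have law $\lambda$ and are independent of each other and of the model. We keep the notation $u_I$ for the coordinates of the limit. By \eqref{osc} and Fatou's lemma, $E\osc(Z,[0,1])^2\le C$.

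\begin{lemma}\label{lemma4}
Let $(Z,U)$ be a Fourier limit such that the law of $Z$ is invariant under $D$ and all $\theta_h$, and let $V=\area Z[0,1]$. Then, a.s.\ on $\{V>0\}$, for every rational interval $I=[a,b]$ we have $u_I(b)=1$, and $u_I$ is constant on $(a,b)$.
\end{lemma}

\begin{proof}
In a model, either $u_I(b)=1$ or the path is affine on $I$. This alternative defines a closed set, so it persists in the limit. With Lemma \ref{lemma1} it gives the first claim.

Write $v=u_I$ and $Z_\tau(s)=\int_a^se^{i\tau v}dZ$ for $s\in I$ and $\tau\in\mathbb R$. The process $Z_\tau$ has the same law as $Z_0$. Indeed, in a model with $u(b)>u(a)$, putting $h=\tau/(u(b)-u(a))$,
$$\int_a^se^{i\tau u_I}d(e^{i\phi}z^t)=e^{i(\phi-hu(a))}\big(z^{t+h}(s)-z^{t+h}(a)\big),$$
and the law of $(t,\phi)$ is invariant under translations modulo $2\pi$. If $u(b)=u(a)$ there is nothing to prove. The equality of laws passes to the limit because $Z_\tau$ is a continuous function of $(Z,U)$. To see the continuity, approximate $Z$ uniformly by $C^1$ functions and use \eqref{parts}.

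By Lemma \ref{lemma1}, each $Z_\tau$ is a.s.\ $V_\tau$-filling, for a variable $V_\tau$ with the law of $V$. Let $\mathcal S$ be the set of continuity points of the monotone function $Ev$ in $(a,b)$. It is dense, and $v$ is a.s.\ continuous at each given $x\in\mathcal S$. For such $x$, large $k$ and $|s|\le1$, put $v_k(s)=v(x+4^{-k}s)-v(x)$ and
$$Y^k_\tau(s)=2^ke^{-i\tau v(x)}\big(Z_\tau(x+4^{-k}s)-Z_\tau(x)\big)=\int_0^se^{i\tau v_k}dY_0^k.$$
Then $\kappa_k:=v_k(1)-v_k(-1)\to0$ a.s. The process $e^{i\tau v(x)}Y_\tau^k$ has the law of $Z$ restricted to $[-1,1]$, and it is a.s.\ $V_\tau$-filling.

\medskip
\emph{Step 1: for each $\tau$, $V_\tau=V$ a.s.} By \eqref{parts}, $\max|Y_\tau^k-Y_0^k|\to0$ in probability. So for $\eta>0$, the inclusion $Y^k_\tau[0,1]\subset Y_0^k[0,1]^\eta$ has probability tending to one. Hence, for $\gamma>0$,
$$P(V_\tau>V+\gamma)\le P\big(\area Z[0,1]^\eta>V+\gamma\big).$$
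Letting $\eta\to0$ gives $V_\tau\le V$ a.s. The two variables have the same law, so they are equal.

\medskip
\emph{Step 2: for $x\in\mathcal S$, a.s.\ on $\{V>0\}$,}
\begin{equation}\label{never}
Z_\tau(s)\ne Z_\tau(x)\quad\text{for all }\tau\in\mathbb R\text{ and all }s\in I\setminus\{x\}.
\end{equation}
Fix $T,\gamma>0$. By Lemma \ref{lemma1} there are $0<r\le K$ with
$$P\big(V>0,\ B(0,2r)\not\subset Z[-1,1]\big)\le\gamma,\qquad P\big(\max_{[-1,1]}|Z|>K\big)\le\gamma.$$
By Step 1 and Fubini's theorem, a.s.\ $Z_\tau$ is $V$-filling for almost all $\tau$. By Markov's inequality, on $\{V>0\}$ outside an event of probability at most $2\gamma$, we have $Y_\tau^k[-1,1]\supset B(0,2r)$ for at least half of the $\tau\in[-T,T]$. For large $k$, also $P(T\kappa_k>r/(400K))\le\gamma$. Apply Lemma \ref{lemma2} to $Y_0^k$ and $Tv_k$. On $\{V>0\}$, outside an event of probability at most $4\gamma$, we obtain
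$$Z_\tau[x-4^{-k},x+4^{-k}]\supset B(Z_\tau(x),r2^{-k})\quad\text{for every }\tau\in[-T,T].$$
When $Z_\tau$ is $V$-filling, \eqref{occ} shows that the times $s\in I$ with $|s-x|>4^{-k}$ at which $Z_\tau$ lies in this disc form a null set. This set is relatively open, so it is empty. By continuity in $\tau$,
$$|Z_\tau(s)-Z_\tau(x)|\ge r2^{-k}\quad\text{for all }|\tau|\le T\text{ and }|s-x|>4^{-k}.$$
Consider the event that $V>0$ and $Z_\tau(s)=Z_\tau(x)$ for some $|\tau|\le T$ and $|s-x|>4^{-k}$. It increases with $k$, and has probability at most $4\gamma$ for large $k$. Since $\gamma$ and $T$ are arbitrary, \eqref{never} follows.

\medskip
\emph{Step 3: winding numbers.} We work on $\{V>0\}$. Let $x<x'<y'<y$ with $x,y\in\mathcal S$. Move a pair $(s,s')$ along two segments, from $(x,x')$ to $(x,y)$ and then to $(y',y)$. By \eqref{never}, $Z_\tau(s')-Z_\tau(s)$ never vanishes along this route, for any $\tau$. Let $\Theta(Z_\tau)$ be the increment of its argument along the route with $\tau$ fixed. Let $W_T(s,s')$ be the increment over $\tau\in[0,T]$ with $(s,s')$ fixed. A nonvanishing continuous function on a rectangle has a continuous argument, so
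$$W_T(y',y)-W_T(x,x')=\Theta(Z_T)-\Theta(Z_0).$$
By Step 1, the law of $\Theta(Z_T)$ on $\{V>0\}$ does not depend on $T$. So the right side divided by $T$ tends to $0$ in probability. Lemma \ref{lemma3} now gives, a.s.,
$$v(y')-v(x)\le9\,(v(x')-v(x))+9\,(v(y)-v(y')).$$
Letting $x'\downarrow x$ and $y'\uparrow y$ along sequences, we get $v(y)=v(x)$. It remains to let $x$ and $y$ range over a countable dense subset of $\mathcal S$.
\end{proof}

The situation left open by Lemma \ref{lemma4} does occur, for instance for lacunary frequencies. We treat it by comparison with Brownian motion. Define the events
\begin{align*}
\Omega_+&=\{u_{[2,b]}(x)=0\text{ and }u_{[2,b]}(b)=1\text{ for all rational }2\le x<b\le3\},\\
\Omega_-&=\{u_{[a,1]}(x)=1\text{ for all rational }0\le a<x\le1\}.
\end{align*}

\begin{lemma}\label{lemma5}
For every Fourier limit, $\area Z[2,3]=0$ a.s.\ on $\Omega_+$, and $\area Z[0,1]=0$ a.s.\ on $\Omega_-$.
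\end{lemma}

\begin{proof}
If $(u,\xi)$ is a model, so is $(-u(3-\cdot),\overline{\xi(3-\cdot)})$, and its path is $\overline{z^t(3)-z^t(3-s)}$. This reversal turns the second claim into the first.

Fix $\gamma>0$. A planar Brownian path $W$ has area zero (L\'evy, 1940), so there is $\delta>0$ with $P(\area W[0,1/\gamma]^{3\delta}>\gamma)\le\gamma/2$. For an integer $p\geq2$ and $0\le j<p$, put $x_j=2+j/p$ and $y_j=x_j+p^{-2}$. Choose $\eta>0$ with $\sqrt{2\eta}+e^{-1/\eta}\le1/p$. Let $O$ be the open set of pairs $(z,U)$ satisfying, for all $j$,
\begin{gather}
u_{[2,y_j]}(x_j)<\eta^2,\qquad u_{[2,y_j]}(y_j)>1/2,\label{O1}\\
\osc(z,[x_j,x_j+1/p])<\delta,\qquad\area z[2,3]^\delta>\gamma.\label{O2}
\end{gather}

Fix a model satisfying \eqref{O1}. For an interval $I\subset[2,3]$, the polynomial
$$F_I(\zeta)=\int_I\zeta^{u(x)-u(2)}\xi(x)\,dx$$
has coefficients whose squared moduli sum to at most $|I|$. Run a Brownian motion from $0$ until it leaves the unit disc, and call the exit point $e^{it}$. Thus $t$ has law $\lambda$. Let $\Gamma$ be the image of this path under $F=F_{[2,3]}$. By conformal invariance, $\Gamma$ is a translate of a Brownian path run for a time of mean $\frac12E|F(e^{it})-F(0)|^2\le\frac12$. Hence $P(\area\Gamma^{3\delta}>\gamma)\le\gamma$.

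Let $N_j=u(y_j)-u(2)>0$ and $r_j=\exp(-1/(\eta N_j))$. Let $\zeta_j$ be the first point of the Brownian path with modulus $r_j$. The polynomial $F_{[2,x_j]}=\sum c_k\zeta^k$ has degree at most $\eta^2N_j$, so the martingale property gives
$$E\big|F_{[2,x_j]}(e^{it})-F_{[2,x_j]}(\zeta_j)\big|^2=\sum_k|c_k|^2(1-r_j^{2k})\le2\eta.$$
Moreover $\|F_{[x_j,y_j]}(\zeta_j)\|_2\le1/p$, and $\|F_{[y_j,3]}(\zeta_j)\|_2\le r_j^{N_j}=e^{-1/\eta}$. Therefore
$$\sum_{j<p}E\big|F_{[2,x_j]}(e^{it})-F(\zeta_j)\big|^2\le4/p.$$
So, outside an event of probability at most $4/(p\delta^2)$, all the points
$$F_{[2,x_j]}(e^{it})=e^{-itu(2)}\big(z^t(x_j)-z^t(2)\big)$$
lie in $\Gamma^\delta$. If the first part of \eqref{O2} holds as well, then $z^t[2,3]^\delta$ lies in a congruent copy of $\Gamma^{3\delta}$. Thus \eqref{O2} has probability at most $\gamma+4/(p\delta^2)$.

The same bound holds for the probability of $O$ under any random model, and it passes to the limit because $O$ is open. On $\Omega_+$, condition \eqref{O1} always holds. Letting $p\to\infty$ and using the continuity of $Z$, we get $P(\Omega_+,\ \area Z[2,3]>\gamma)\le\gamma$. Now let $\gamma\to0$.
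\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem1}]
Suppose that the best constants in \eqref{main} do not tend to zero. Then there is $c>0$ such that, for each $L\ge1$, we can find $n\ge8^L$ and $f_1,\dots,f_n$ with successive spectra satisfying
$$\int R(f_1,\dots,f_n)\,d\lambda\ge cT,\qquad T=n+\sum_k\|f_k\|_2^2.$$
To each $m\in(m_{k-1},m_k]$ assign a half-open interval $\Delta_m$ of length $|a_m|^2+1/(m_k-m_{k-1})$. Placed in increasing order, these intervals tile $[0,T)$. Put $u=m$ and $\xi=a_m/|\Delta_m|$ on $\Delta_m$. Put $u=m_0$ to the left of $0$, $u=m_n+1$ from $T$ on, and $\xi=0$ on both half-lines. This is a model. There are times $s_k\in(0,T]$, at least one unit apart, with $z^t(s_k)=f_1(t)+\dots+f_k(t)$.

We now average over positions and scales, in the manner of Furstenberg (2008). Let $\sigma$ be uniform on $[0,T]$, let $J$ be uniform on $\{1,\dots,L\}$, and let $t,\phi$ have law $\lambda$, all independent. The process
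$$Z^{(L)}(s)=e^{i\phi}2^{-J}\big(z^t(\sigma+4^Js)-z^t(\sigma)\big)$$
comes from the random model $(u(\sigma+4^J\cdot),\,2^J\xi(\sigma+4^J\cdot))$. Applying $\theta_h$ replaces $\sigma$ by $\sigma+4^Jh$, and applying $D$ replaces $J$ by $J+1$. So these operations change the law of $Z^{(L)}$ by at most $|h|2^{-L}$ and $1/L$, respectively, in total variation.

\medskip
\emph{Tightness.} By \eqref{osc}, along a subsequence $\osc(Z^{(L)},[0,1])$ converges in law to some $M$ with $EM^2<\infty$. By the approximate invariances, for all fixed $h$, $k$ and $\eta>0$,
$$\limsup_LP\big(\osc(Z^{(L)},[h,h+4^{-k}])\ge\eta\big)\le P(M\ge2^k\eta).$$
The right side is $o(4^{-k})$, and a compact interval is covered by $O(4^k)$ intervals of length $4^{-k}$. So the subsequence is tight in $\mathcal C$. A further subsequence gives a Fourier limit $(Z,U)$, and the law of $Z$ is invariant under $D$ and all $\theta_h$.

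\medskip
\emph{The limit has positive area.} Let $N=4^J$, and let $A(\sigma)$ be the area of the union of the discs $B(z^t(s_k),1)$ with $s_k\in(\sigma,\sigma+N]$. Then $A\le\pi N$, and $A$ vanishes outside $(-N,T)$. Also $\sum_{j\in\mathbb Z}A(\sigma+jN)\ge R(f_1(t),\dots,f_n(t))$. Integrating over $\sigma\in[0,N]$ gives
$$\int_0^TA(\sigma)\,d\sigma\ge NR(f_1(t),\dots,f_n(t))-\pi N^2,$$
so $E[A(\sigma)/N]\ge c-\pi2^{-L}$. If $2^{-J}\le\eta$, which has probability tending to one, then $A(\sigma)/N\le\min(\pi,\area Z^{(L)}[0,1]^\eta)$. By Skorokhod's representation and the reverse Fatou lemma,
$$E\min\big(\pi,\area Z[0,1]^{2\eta}\big)\ge c.$$
Letting $\eta\to0$, we find that $V=\area Z[0,1]$ satisfies $P(V>0)>0$.

\medskip
\emph{The contradiction.} By Lemmas \ref{lemma1} and \ref{lemma5}, a.s.\ on $\{V>0\}$ neither $\Omega_-$ nor $\Omega_+$ occurs. By the first claim of Lemma \ref{lemma4}, there are then rationals $a<x<1$ and $2<y<b$ with
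$$\alpha:=u_{[a,1]}(1)-u_{[a,1]}(x)>0,\qquad\beta:=u_{[2,b]}(y)>0.$$
In every model, with $\alpha$ and $\beta$ given by the same expressions,
$$u(y)-u(x)=\alpha\,(u(1)-u(a))+(u(2)-u(1))+\beta\,(u(b)-u(2)).$$
Hence $u_{[a,b]}(y)-u_{[a,b]}(x)\ge\min(\alpha,\beta)$, and this inequality persists in the limit. So $u_{[a,b]}$ is not constant on $(a,b)$, which contradicts Lemma \ref{lemma4}.

This proves \eqref{main}. For \eqref{weak}, apply \eqref{main} to $f_k(t)=X_k(\omega)e^{i\nu_kt}$ for each $\omega$ and take expectations.
\end{proof}

\subsection{Proof of Theorem \ref{theorem2}}

\begin{proof}
By Fubini's theorem we may assume that the $X_k$ and $\nu_k$ are deterministic, with $\sum_{k\le n}|X_k|^2\le An$ for all $n$. Let $g_k=\nu_{k+1}-\nu_k$. Fix $m\ge2$ and $K>0$; implied constants may depend on them. For $j\ge0$, define a function on the torus $\mathbb T^{m-1}$ by
$$h_j(\theta)=R\big(X_{jm+1},\,X_{jm+2}e^{i\theta_1},\,\dots,\,X_{jm+m}e^{i(\theta_1+\dots+\theta_{m-1})}\big),$$
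and let $G_j=(g_{jm+1},\dots,g_{jm+m-1})$. Then $h_j\le\pi m$ and
$$R_{Nm}(t)\le\sum_{j<N}h_j(tG_j).$$

Call $j$ \emph{light} if $\sum_{l=1}^m|X_{jm+l}|^2\le Km$. At most $AN/K$ indices $j<N$ are not light. For light $j$ the functions $h_j$ are equicontinuous. So their Fej\'er means $P_j$ of a suitable fixed order satisfy $|h_j-P_j|\le1$. The $P_j$ have coefficients bounded by $\pi m$, and spectra in a fixed finite set $\Sigma\subset\mathbb Z^{m-1}$, of cardinality $d$ say.

By Stiemke's theorem of the alternative over $\mathbb Q$, each $\Lambda\subset\Sigma$ is of one of two types:
\begin{enumerate}
\item[(i)] some vector $x_\Lambda$ with positive integer entries is orthogonal to $\Lambda$;
\item[(ii)] some integer combination $b_\Lambda$ of elements of $\Lambda$ is nonzero and has nonnegative entries.
\end{enumerate}
We fix these vectors and combinations once and for all.

Let $\alpha=1/(2d)$ and fix $N$. Call an integer \emph{popular} if it equals $c\cdot G_j$ for more than $N^{1-\alpha}$ pairs $(c,j)$ with $c\in\Sigma$ and $j<N$. There are at most $dN^\alpha$ popular integers. Let
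$$\Lambda_j=\{c\in\Sigma:c\cdot G_j\text{ is popular}\}.$$
If $\Lambda$ has type (ii), then $b_\Lambda\cdot G_j$ is strictly increasing in $j$, because the gaps are. On the other hand, it takes at most $(dN^\alpha)^d$ values on $\{j<N:\Lambda_j=\Lambda\}$. So only $O(\sqrt N)$ of the sets $\Lambda_j$ have type (ii).

Let $j$ be light with $\Lambda_j$ of type (i), and put $x=x_{\Lambda_j}$. The terms of $P_j(\theta)$ whose frequencies are orthogonal to $x$ add up to
$$\int P_j(\theta+\phi x)\,\lambda(d\phi)\le1+(1+K)m\varepsilon_m.$$
Here we used Theorem \ref{theorem1} with the frequencies $0<x_1<x_1+x_2<\cdots$. Every other frequency $c$ of $P_j$ lies outside $\Lambda_j$, so $c\cdot G_j$ is not popular. Let $\Psi_N(t)$ be the sum of these other terms, evaluated at $\theta=tG_j$, over all such $j<N$. It has $O(N)$ bounded terms, and no frequency occurs more than $N^{1-\alpha}$ times. Hence $\int|\Psi_N|^2d\lambda=O(N^{2-\alpha})$, while
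$$\frac{R_{Nm}(t)}{Nm}\le\frac{\pi A}K+O(N^{-1/2})+\frac1m+(1+K)\varepsilon_m+\frac{|\Psi_N(t)|}{Nm}.$$
Along $N=q^{4d}$, $q=1,2,\dots$, the Borel--Cantelli lemma gives $\Psi_N(t)/N\to0$ for almost all $t$. Since $R_n(t)$ is nondecreasing in $n$, for almost all $t$,
$$\limsup_{n\to\infty}\frac{R_n(t)}n\le\frac{\pi A}K+\frac1m+(1+K)\varepsilon_m.$$
Let $m\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{Proof of Corollary \ref{cor1}}

\begin{proof}
Fix $N\ge1$ and let $q(t)=P(|S_l(t)|\ge2\text{ for all }l\ge N)$. By stationarity, each of the events
$$A_k=\{|S_{k+l}(t)-S_k(t)|\ge2\text{ for all }l\ge N\}$$
has probability $q(t)$. The discs $B(S_k(t),1)$, over the multiples $k$ of $N$ for which $A_k$ occurs, are disjoint. So $ER_n(t)\ge\pi\lfloor n/N\rfloor q(t)$, and \eqref{weak} forces $q=0$ almost everywhere. Apply this to the sequences $(MX_k)$, for all positive integers $M$ and $N$.
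\end{proof}

\section{Appendix: Details about Proposition \ref{prop1} and Remark \ref{remark1}}

\begin{proof}[Proof of Proposition \ref{prop1}(b)]
For $k=\sum e_j2^j\ge0$ in binary, $w_k=\prod r_j^{e_j}$, where the $r_j$ are the Rademacher functions. Put
$$c_k=i^{e_0}(-1)^{\sum e_je_{j+1}},\qquad x_k=c_kw_k,\qquad p_k=x_0+\dots+x_{k-1}.$$
Comparing the digits of $k$ and $k-1$, we find at every sample point signs $\sigma_v$ such that
\begin{equation}\label{fold}
x_0=1,\qquad x_k/x_{k-1}=i\sigma_v(-1)^l\quad\text{for }k=2^v(2l+1).
\end{equation}
We claim that \eqref{fold} makes the pairs $(p_k,x_k)$ distinct. The step $x_k$ determines the parity of $k$, and $\operatorname{Im}p_k$ has the parity of $k'=\lfloor k/2\rfloor$. So, given the signs, $(p_k,x_k)$ determines $k$ modulo $4$, and hence also $p_{2k'}$, $x_{2k'}$ and $x_{2k'+1}$. The sequence $x_j'=(x_{2j}+x_{2j+1})/(x_0+x_1)$ satisfies $x_j'/x_{j-1}'=x_{2j}/x_{2j-1}$, so it obeys \eqref{fold} with the signs shifted. Its pair $(p'_{k'},x'_{k'})$ is now known, and iterating we recover every digit of $k$.

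Thus each lattice point is visited at most four times. Discs of radius $1/2$ around distinct lattice points are disjoint, which gives the bound $\pi n/16$.
\end{proof}

\begin{proof}[Proof of Remark \ref{remark1}]
Given $n$ points, let $Q$ be the number of ordered pairs at distance less than $2$, including the diagonal. By the Cauchy--Schwarz inequality, the unit discs around them cover area at least $\pi n^2/Q$. If $\eta_1,\eta_2,\dots$ are independent and uniform on the unit circle, then for all $w$ and $r$,
\begin{equation}\label{conc}
P(|\eta_1-w|<r)\le Cr,\qquad P(|\eta_1+\dots+\eta_q-w|<r)\le Cr^2/q\quad(q\ge5).
\end{equation}
The second bound follows by Fourier inversion from the Bessel estimate $\int_0^\infty|J_0(s)|^qs\,ds\le C/q$.

(a) For $X_k=\eta_k$ and any $t$, \eqref{conc} gives $EQ\le Cn\log n$. By Jensen's inequality, $ER_n(t)\ge cn/\log n$.

(b) Take i.i.d.\ rotation invariant $\alpha$-stable variables with $p<\alpha<2$. Then $P(|S_l(t)|<2)=O(l^{-2/\alpha})$ is summable. So $EQ=O(n)$, and $ER_n(t)/n$ is bounded below uniformly in $n$ and $t$.

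(c) For $j\ge1$, cut $[2^j,2^{j+1})$ into runs of $j$ consecutive integers, the last possibly shorter. Give each run its own independent uniform phase $\eta$, and on that run put
$$X_k=\eta e^{-ikt_j},\qquad t_j=1+\tfrac12+\dots+\tfrac1j.$$
Let $X_1$ be uniform too. Every $t$ is within $1/j$ of $t_j$ modulo $2\pi$ for infinitely many $j$. Fix $t$ and such a $j$. Any $d$ consecutive terms $X_ke^{ikt}$ in one run then have a sum of modulus at least $d/2$.

We estimate $EQ$ for the points $S_k(t)$, $2^j\le k<2^{j+1}$, according to the runs met by $k+1,\dots,l$. Pairs $k<l$ meeting one run contribute $O(2^j)$. For pairs meeting exactly two runs, \eqref{conc} bounds the probability by $C/(l-k)$, and these bounds sum to $O(j)$ per run. For each $q\ge1$, at most $j2^j$ pairs meet exactly $q+2$ runs. For them the probability is at most $C/j$ if $q\le4$, and at most $C/(j^2q)$ otherwise. Altogether,
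$$EQ\le C2^j\Big(1+\frac1j\sum_{q\le2^j}\frac1q\Big)\le C2^j.$$
So $Q\le2C2^j$ with probability at least $1/2$, and in that case $R_{2^{j+1}}(t)\ge c2^j$. These events are independent for different $j$, so a.s.\ infinitely many occur.

(d) Approximate $\nu=(\nu_1,\dots,\nu_n)$ by rational vectors that satisfy all of its integer linear relations, and clear denominators. This gives strictly increasing integer vectors $\nu^{(j)}$ such that, for each $c\in\mathbb Z^n$ and all large $j$, $c\cdot\nu^{(j)}=0$ if and only if $c\cdot\nu=0$. Hence
$$\lim_{j\to\infty}\int h(t\nu^{(j)})\,\lambda(dt)=\lim_{T\to\infty}\frac1T\int_0^Th(t\nu)\,dt$$
for every character $h$ of $\mathbb T^n$, and so for every continuous $h$. Now apply \eqref{main}.
\end{proof}

\end{document}
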